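# Collective Learning Makes One-Layer GNNs Most Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective learning (CL-GNN) feeds sampled label predictions back into a graph neural network. Hang, Neville and Ribeiro proved that it is strictly more expressive than the Weisfeiler-Lehman (WL) test. We prove that it is most expressive, even with two classes, a single linear message-passing layer and a constant number of Monte Carlo samples. After polynomially many iterations, almost every choice of parameters gives distinct expected representations to all non-isomorphic nodes. We also show that, with a constant number of classes, a single run of polynomial length lets every node recover its connected component with high probability. Independent samples from a constant palette are known to need exponentially many trials.

## 1 Introduction

Message-passing GNNs cannot separate nodes that the WL test identifies [1, 2]. Hang et al. [3] add collective inference to such a GNN: predicted labels are sampled, the GNN is run on the samples, and its outputs are averaged. Their main theorem (Theorem 2 in [3]) says that the set of graphs whose nodes can be identified grows strictly. The proof exhibits one new graph, and leaves open how large the set becomes.

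Later work obtained universality from random features that act as unique node identifiers [5–8]. Class labels cannot play this role, since the number of classes does not grow with the graph. Indeed, Nerem et al. [10] construct $n$-node graphs whose separation requires $\exp(\Omega(n/q^{10}))$ independent uniform $q$-colorings, however the WL outputs are processed.

Collective learning has a further resource: each sample depends on the previous ones. We show that this dependence can replace both identifiers and depth.

**Contributions.** First, CL-GNN identifies the nodes of *every* graph, for *every* number of classes $C\ge2$, even when its component is a logistic regression on the neighbors' labels (Theorem 1, Corollary 1). Second, with constantly many classes, polynomially many dependent samples reconstruct the graph with high probability (Theorem 2). Both results come from an algorithm that maps an arbitrary anonymous graph in polynomial time while storing $O(1)$ bits per node (Lemma 1).

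## 2 Problem formulation

Graphs are finite, simple and undirected. Node $v$ has attributes $X_v\in\mathbb R^p$ and neighborhood $N(v)$. Two nodes of a graph are *isomorphic* if an attribute-preserving automorphism maps one to the other. Equivalently, their rooted connected components are isomorphic. Nodes of different graphs are compared in the disjoint union.

As in [3], the *identifiable set* $\mathcal G(\Gamma)$ of a parameterized representation $\Gamma$ consists of the graphs for which some parameters give equal representations exactly to isomorphic nodes. The representation is *most expressive* if $\mathcal G(\Gamma)$ is the set $\mathbb G$ of all attributed graphs. The theorem of [3] is
$$\mathcal G(\mathrm{WLGNN}^\star)\subsetneq\mathcal G(\text{CL-GNN}^\star),$$
where the star denotes an optimal WL-GNN component. We establish the following stronger claim.

**Hypothesis 1.** *A fixed number of samples per iteration makes collective learning most expressive, whatever the number of classes and even with a one-layer component.*

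## 3 Framework: collective learning with $K$ samples

We use the inference procedure of [3] on unlabeled test graphs, so the mask is zero. Each iteration has its own parameters, as in [3]. Start from $\hat Y^{(0)}_1=\dots=\hat Y^{(0)}_K=\mathbf 0$ and perform Steps 1 and 2 for $t=1,\dots,T$.

**Step 1. Averaging.** Compute
$$\bar Z^{(t)}_v=\frac1K\sum_{k=1}^K\mathrm{GNN}(X,\hat Y_k^{(t-1)},A;\Theta_t)_v .$$

**Step 2. Sampling.** Draw the labels $\hat Y^{(t)}_{k,v}$ independently from $\mathrm{softmax}(\mathbf W_t\bar Z^{(t)}_v+\mathbf b_t)$.

**The representation.** Set
$$Z_v^{(T)}=\mathbb E\,\bar Z_v^{(T)}=\mathbb E\,\mathrm{GNN}(X,\hat Y_1^{(T-1)},A;\Theta_T)_v .$$
This is Equation (2) of [3], with the labels generated by the $K$-sample recursion in Equation (5) of [3].

**The linear component.** For two classes, write labels as $Y_v\in\{0,1\}$ and let
$$\mathrm{GNN}(X,Y,A;\theta)_v=\alpha+\beta Y_v+\gamma\sum_{u\in N(v)}Y_u+\langle\eta,X_v\rangle ,\qquad\theta=(\alpha,\beta,\gamma,\eta).\tag{1}$$
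In Step 2, label 1 is drawn with probability $\sigma(\bar Z_v^{(t)})$, where $\sigma$ is the logistic function.

## 4 Collective learning analysis

*How much of the graph can a recursion on sampled labels recover?* All of it. The proofs are in the supplementary material.

### 4.1 Expressive power of CL-GNN

**Theorem 1 (Two classes and one linear layer suffice).** *There are absolute constants $K_0$ and $\kappa$ with the following property. Let $n\ge2$, $K\ge K_0$ and $T\ge K^2n^\kappa$, and use the component (1). For every attributed graph with at most $n$ nodes and Lebesgue-almost every $(\theta_1,\dots,\theta_T)$,*
$$Z^{(T)}_v=Z^{(T)}_w\iff v\text{ and }w\text{ are isomorphic}.$$

If attributes come from a countable set, almost every parameter sequence therefore works for all graphs with at most $n$ nodes simultaneously.

**Corollary 1.** *Suppose the component can realize a linear message-passing layer, as an optimal WL-GNN with unrestricted updates can. Then $\mathcal G(\text{CL-GNN})=\mathbb G$ in each of the following cases:*

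1. *$C\ge2$ and $K\ge K_0$;*
2. *$C>K_0$ and $K=1$.*

This confirms Hypothesis 1. It also gives a limit on neither the WL level nor the radius that a one-layer component can reach.

### 4.2 How dependent samples avoid the exponential cost

Theorem 1 concerns expectations, whose differences may be tiny. With a nonlinear layer and a constant number of auxiliary classes, a single run is enough.

**Theorem 2 (One polynomial-length run suffices).** *There are absolute constants $C_0$ and $\kappa'$ with the following property. Let $K=1$, $C\ge C_0$, $n\ge2$ and $0<\delta<1$, and let attributes lie in $\{0,1\}^p$. There are $T\le n^{\kappa'}(1+p+\log(1/\delta))$, parameters for the one-layer component $\mathrm{MLP}(X_v,Y_v,\sum_{u\in N(v)}Y_u)$, and a polynomial-time decoder such that the following holds on every graph with at most $n$ nodes. With probability at least $1-\delta$, for every node $v$, the decoder maps $(\hat Y_v^{(1)},\dots,\hat Y_v^{(T)})$ to an isomorphic copy of the rooted component of $v$.*

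Together with the lower bound of [10], this gives an exponential separation between dependent and independent uniform samples from the same constant palette.

### 4.3 Why the samples must be fed back

**Proposition 1.** *Replace the average in Step 1 by its exact expectation in every iteration. Then no component with a fixed number $d$ of message-passing layers is most expressive, for any $C$ and $T$.*

Thus the fluctuations of the finite average are essential in Theorem 1.

### 4.4 Mapping a graph with constant memory per node

A *set machine* is a finite program with finitely many registers, each holding a set of nodes and initially empty. It runs on a connected graph with a root. Its instructions are:

- **(M1)** Set a register to a Boolean combination of registers.
- **(M2)** Set $R$ to $\{u\}$, where $u$ is an arbitrary node of another, nonempty register $R'$.
- **(M3)** Branch on whether a register is empty.
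- **(M4)** Branch on whether the nodes in two singleton registers are adjacent.
- **(M5)** Print a symbol.
- **(M6)** *Report* the node in a singleton register: print its attributes and whether it is the root.

The machine has no identifiers and no order on nodes or neighbors.

**Lemma 1 (Mapping lemma).** *There are a set machine, a constant $\kappa_0$ and a polynomial-time decoder with the following property. On every connected rooted graph with at most $n$ nodes ($n\ge2$), every run halts within $n^{\kappa_0}$ steps, and its printout decodes to an isomorphic copy of the rooted graph.*

Theorem 2 runs this machine on the labels. Theorem 1 runs it backward in time, on functions of the labels.

## 5 Related work

**On random features.** Averaging over identifiers [4], random colorings [5] and random real features [6–8] strengthen GNNs, and yield universality when they individualize nodes. Recurrent GNNs with random features can simulate polynomial-time graph algorithms on connected graphs [9]. These results let the information stored at a node grow with the graph. Here a node carries a bounded number of bits between iterations. The closest work on bounded palettes is [10], which treats independent trials.

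**On anonymous networks and spin dynamics.** Theorem 2 can be read as a result on synchronous finite-state networks [11] equipped with a clock. Earlier topology recognition algorithms use ports [12] or labels that grow with the degree [13]. Szegedy [14] conjectured that expected energies of QAOA circuits separate all graphs. Theorem 1 proves an analogue for a classical dynamics with $K+1$ states per node; it does not imply that conjecture.

**On the techniques.** The greedy choice of pivots is in the spirit of Zemlyachenko's degree reduction [15]. Complementing dense blocks appears in [16, 17], and nested partitions with sparse corrections appear in merge-width [18]. Representing the sets of a laminar family by leaves through modular counting is due to Campbell et al. [19], who also credit a sketch by Bojańczyk. We include a short proof of the version we need. The operator argument adapts duality for particle systems [20] and Lie-algebraic controllability [21].

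## 6 Conclusion

Collective learning is most expressive with two classes, one linear layer and constantly many samples. With constantly many classes, it reconstructs every graph at polynomial cost.

These results concern expressiveness and do not address training. The constants $K_0$ and $C_0$ are large and not optimized. Theorem 1 does not bound the gap between representations, and Theorem 2 reads the whole label sequence. We leave open whether two classes suffice with $K=1$, or with exact expectations and unbounded depth.

# Supplementary material

## A Proof of Theorem 1

Isomorphic nodes have equal representations by symmetry. Fix non-isomorphic nodes $v,w$. The difference $Z_v^{(T)}-Z_w^{(T)}$ is real analytic in the parameters, so its zero set is null unless it vanishes identically. It suffices to find one parameter sequence that separates $v$ and $w$.

Let $c^{(t)}_u=\sum_k\hat Y^{(t)}_{k,u}$. These counts form a Markov chain on $\{0,\dots,K\}^V$ started at $\mathbf 0$. Given the current state $c$, the new counts are independent, with laws
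$$\mathrm{Bin}\Big(K,\ \sigma\Big(\alpha+\tfrac\beta Kc_u+\tfrac\gamma K\sum_{u'\in N(u)}c_{u'}+\langle\eta,X_u\rangle\Big)\Big).$$
Taking $\theta_T=(0,1,0,0)$ gives $Z^{(T)}_u=\mathbb E c_u^{(T-1)}/K$.

Let $W$ be the space of complex functions on $\{0,\dots,K\}$. The transition operator $\mathsf P_\theta$ acts on $W^{\otimes V}$, and
$$\mathbb Ef(c^{(m)})=(\mathsf P_{\theta_1}\cdots\mathsf P_{\theta_m}f)(\mathbf 0).$$
Let $\mathcal A_m$ be the complex span of the products of $m$ transition operators. By linearity, it is enough to find $S\in\mathcal A_{T-1}$ with
$$(Sc_v)(\mathbf 0)\ne(Sc_w)(\mathbf 0).\tag{2}$$
Say that an operator has *cost at most $m$* if it lies in $\mathcal A_{m'}$ for all $m'\ge m$. Such bounds add under products and are preserved by linear combinations.

### A.1 Operators at one node

Write $\mathbf 1\in W$ for the constant function, and set
$$\mathcal M=\{g\in\mathrm{End}(W):g\mathbf 1=\mathbf 1\},\qquad\mathfrak m=\{L\in\mathrm{End}(W):L\mathbf 1=0\}.$$
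Both have dimension $D=K(K+1)$. For $x>0$ and $\theta=(\log x,K\log2,0,0)$, we have $\mathsf P_\theta=P_x^{\otimes V}$, where
$$(P_x)_{ik}=\binom Kk\frac{(x2^i)^k}{(1+x2^i)^K}.$$
Factor $P_x=\Delta_x^{-1}UR_x$, with $\Delta_x=\mathrm{diag}((1+x2^i)^K)$, $U_{ik}=2^{ik}$ and $R_x=\mathrm{diag}(\binom Kkx^k)$. Since $U$ is a Vandermonde matrix, $P_x$ is invertible. Put $L_x=xP_x'P_x^{-1}\in\mathfrak m$ and $H=\mathrm{diag}(0,1,\dots,K)$.

**Lemma 2.** *The matrices $L_x$ span $\mathfrak m$. For every $m>D$, the products of $m$ matrices $P_x$ are Zariski dense in $\mathcal M$.*

*Proof.* For $i\ne l$, the factorization gives
$$(L_x)_{il}=(UHU^{-1})_{il}\left(\frac{1+x2^l}{1+x2^i}\right)^K.$$
The matrix $U$ evaluates polynomials at $2^0,\dots,2^K$. Hence $(UHU^{-1})_{il}=2^iq_l'(2^i)$, where $q_l$ is the Lagrange basis polynomial for the point $2^l$. This is nonzero because the roots of $q_l$ are simple.

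The rational functions in the display are linearly independent. Indeed, a linear relation has the form $\sum_ir_i(x)/(1+x2^i)^K=0$, with $r_i$ a combination of the $(1+x2^l)^K$ for $l\ne i$. The absence of a pole at $-2^{-i}$ forces $r_i$ to be a scalar multiple of $(1+x2^i)^K$. These $K+1$ polynomials are linearly independent, again by Vandermonde, so all coefficients vanish. Since the off-diagonal entries are coordinates on $\mathfrak m$, the $L_x$ span $\mathfrak m$.

Let $\mathcal V_m\subseteq\mathcal M$ be the Zariski closure of the products of length $m$, with $\mathcal V_0=\{I\}$. It is irreducible, being the closure of the image of a rational map. Also $P_x\mathcal V_m\subseteq\mathcal V_{m+1}$. So for some $m\le D$ the two dimensions agree, and $P_x\mathcal V_m=\mathcal V_{m+1}$ for every $x>0$.

Choose an invertible smooth point $g$ of $\mathcal V_{m+1}$. The curves $y\mapsto P_yP_x^{-1}g$ lie in $\mathcal V_{m+1}$. Differentiating at $y=x$ shows that the tangent space at $g$ contains $\mathfrak mg$, which has dimension $D$. Thus $\mathcal V_{m+1}=\mathcal M$, and the same follows for all larger lengths. ∎

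### A.2 Operators on the graph

Use the basis $e_a(i)=i^a$ of $W$, for $0\le a\le K$, with $e_0=\mathbf 1$. Let $E_{ab}$ send $e_b$ to $e_a$ and the other basis vectors to zero. Write $L_u$ for $L$ acting at node $u$.

**Lemma 3.** *For $g\in\mathcal M$, $L\in\mathfrak m$, $\eta\in\mathbb R^p$, $a\ne0$ and $b\ne a$, the following operators have cost $O(K^2)$:*
$$g^{\otimes V},\qquad\sum_uL_u,\qquad\sum_u\langle\eta,X_u\rangle L_u,\qquad\sum_u\sum_{u'\in N(u)}(E_{ab})_{u'}L_u.\tag{3}$$

*Proof.* The condition $g^{\otimes V}\in\mathcal A_m$ is Zariski closed in $g$, so Lemma 2 handles the first operator.

Derivatives of $\mathsf P_\theta$ lie in $\mathcal A_1$. Differentiate in $\alpha$, $\eta$ and $\gamma$ at $(\log x,K\log 2,0,0)$, and multiply on the right by $(P_x^{-1})^{\otimes V}$. Up to a scalar, this gives
$$\sum_u(L_x)_u,\qquad\sum_u\langle\eta,X_u\rangle(L_x)_u,\qquad\sum_u\sum_{u'\in N(u)}H_{u'}(L_x)_u .$$
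By Lemma 2, we may replace $L_x$ by any $L\in\mathfrak m$.

Now conjugate the last operator by $g^{\otimes V}$, for invertible $g\in\mathcal M$. Conjugation preserves $\mathfrak m$, so we may replace $H$ by any element of the span of its conjugates. Take $g$ diagonal in the basis $(e_a)$, with entries $\tau_0=1,\tau_1,\dots,\tau_K$. The $(a,b)$ entry of $H$ is then multiplied by $\tau_a/\tau_b$. These monomials are nonconstant and distinct for $a\ne b$, so each off-diagonal component of $H$ lies in the span. As $He_0=e_1$ and $He_1=e_2$, the span contains $E_{10}$ and $E_{21}$. Permuting $e_1,\dots,e_K$ gives all the required $E_{ab}$. ∎

### A.3 Running the set machine

A basis tensor $\bigotimes_ue_{a(u)}$ assigns a state $a(u)$ to every node. Call state 0 *blank*. The function $c_v$ is the tensor with state 1 at $v$ and blanks elsewhere.

Suppose the machine of Lemma 1 has $r$ registers, and put $K_0=2^{r+2}$. A nonblank state can then encode the register bits, a root bit and a scratch bit. Any map on nonblank states, applied at all nodes, is an operator of the first type in (3).

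*Initialization.* Let $k$ be the size of the component of $v$. By symmetry, assume that the component of $w$ has at most $k$ nodes. Change state 1 to the state in which only the root bit is set. Let $o$ be the nonblank state with no bits set. Apply, $k-1$ times, the fourth operator of (3) with $E_{o0}$ and $L=\sum_{a\ne0}E_{aa}$.

Each application activates one blank neighbor of a nonblank node, summed over all ways to do so. Therefore $c_v$ becomes a positive multiple of the machine's initial configuration on the component of $v$, rooted at $v$. The same holds for $c_w$ if its component has $k$ nodes. Otherwise $c_w$ becomes zero.

*Instructions.* Fix one run on the component of $v$. Represent its instructions, together with their outcomes, as follows.

- **(M1)** is a map on nonblank states.
- **(M2)** clears $R$ and applies $\sum_uL_u$, where $L$ sets the $R$-bit of states in $R'$ and annihilates all other states. This sums over the possible choices.
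- **(M3)** uses the projection $L$ onto states in $R$. The operator $\sum_uL_u$ multiplies a configuration by $|R|$. A polynomial of degree at most $n$ in this operator keeps exactly the configurations with the prescribed outcome.
- **(M4)**, on registers $R$ and $R'$, uses a sum of operators of the fourth type to set the scratch bit of the node in $R$ if it has a neighbor in $R'$. Clearing that bit leaves the configuration multiplied by the adjacency indicator. For the negative outcome, subtract this operator from the identity.
- **(M5)** is the identity.
- **(M6)** uses an $\eta$ that separates the distinct attribute vectors of the graph, and the projection $L$ onto states in $R$. A polynomial of degree less than $n$ in $\sum_u\langle\eta,X_u\rangle L_u$ tests the prescribed attributes. The root bit is tested as in (M3).

Apply these operators in order. By induction, an initial configuration becomes the sum of the final configurations of all runs with the prescribed outcomes. Such runs have the same printout as the fixed run. At least one exists for $v$. None exists for $w$, by Lemma 1.

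Finally apply $g^{\otimes V}$, where $ge_a=e_0$ for all $a$. The composite operator $S$ maps $c_v$ to a positive constant and $c_w$ to zero. Its cost is $O(K^2n^{\kappa_0+1})$, which is below $K^2n^\kappa-1$ for a suitable absolute $\kappa$. Hence $S\in\mathcal A_{T-1}$, and (2) holds. ∎

## B Proof of Corollary 1

For part 1, let (1) read the indicator of class 1. Give that class the logit $\bar Z_v+\log(C-1)$, and give every other class the logit 0. Class 1 then has probability $\sigma(\bar Z_v)$, so Theorem 1 applies.

For part 2, put $K'=C-1$ and number the classes $0,\dots,K'$. Let $z_v$ be (1) evaluated on the class numbers divided by $K'$. This is an affine function of the one-hot labels. Give class $k$ the logit $kz_v+\log\binom{K'}k$. The sampled class has law $\mathrm{Bin}(K',\sigma(z_v))$. This is the chain of Appendix A with $K'$ samples, so Theorem 1 applies again. ∎

## C Proof of Theorem 2

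We simulate the machine of Lemma 1 in every component. A label records the register bits, the current program line, and three bits called *candidate*, *coin* and *signal*. This requires a constant number $C_0$ of labels. The first iteration sets the initial label.

Divide the remaining time into $n^{\kappa_0}$ blocks, one per instruction. The parameters depend on $t$, so they can specify the position within a block. To *flood*, each node repeatedly replaces its signal by the OR of its own and its neighbors' signals. After $n$ iterations, all nodes know the OR over their component.

A block consists of the following phases. Phases irrelevant to the current instruction are idle.

1. For (M2), the nodes of $R'$ become candidates. Repeat $L$ times: candidates toss coins, the presence of a head is flooded, and if there is a head, candidates with tails withdraw.
2. For (M6), flood the $p$ attribute bits of the reported node, one at a time.
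3. For (M3), flood membership in $R$. For (M4), flood the condition of belonging to $R$ and having a neighbor in $R'$.
4. Update the registers and the program line.

In phase 1, some candidate always survives. Two given candidates both survive only if all their tosses agree, which has probability at most $2^{-L}$. With $L=\lceil\log_2(2n^{\kappa_0+2}/\delta)\rceil$, every selection succeeds with probability at least $1-\delta/2$.

Each update depends only on the node's label, at most one attribute bit, and the set of labels among its neighbors. For an integer count $x\ge0$, presence is computed by $\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. An MLP can therefore assign logit 0 to the permitted next label, or to both permitted labels in a coin toss, and logit $-\Lambda$ to all others. For $\Lambda=\log(2CnT/\delta)$, the probability that a forbidden label is ever drawn is at most $\delta/2$.

On success, node $v$ sees every executed program line and every reported attribute in its own label sequence. Its register bits show whether it is the reported node. The root does not affect the machine's control flow, so this is the printout of a run rooted at $v$. Lemma 1 decodes it. The total time is $O(n^{\kappa_0+1}(L+p+1))$. ∎

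## D Proof of Proposition 1

Take two cycles of lengths $2d+2$ and $2d+3$, with constant attributes. Every $d$-hop neighborhood is a path on $2d+1$ nodes. With exact expectations, the label probabilities are deterministic, so the labels are independent. By induction on $t$, all nodes of both cycles have the same expected representation and the same label distribution. Nodes in different cycles are not isomorphic. ∎

## E Proof of Lemma 1

A one-node graph is simply reported, so let the graph have $n\ge2$ nodes. The plan is to encode the graph as a tree with sparse extra links, order the links at each place in the tree, and print this structure by depth-first search.

**Programming conventions.** A singleton register is a node variable. A scratch register lets the machine loop through all nodes in arbitrary order. The size of a register is a counter from 0 to $n$. A fixed tuple of counters stores a polynomially bounded integer, and arithmetic is done by repeated counting.

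Thus the machine can evaluate sums, maxima and quantifiers over nodes or polynomial integer ranges, nested to a fixed depth, in polynomial time. Every subroutine below has its own fixed set of scratch registers, and none is recursive. For a function $h$ on nodes, write $h(B)=\sum_{u\in B}h(u)$.

### Step 1. Pivots

For $F\subseteq V$, let $\Pi(F)$ partition the nodes $u$ according to $N(u)\cap F$. A node $z$ divides each class $B\in\Pi(F)$ into $B\cap N(z)$ and $B\setminus N(z)$. Let $S_F(z)$ be the union of the smaller sides, taking $B\cap N(z)$ in a tie, and put $s_F(z)=|S_F(z)|$. This number does not increase as $F$ grows. It is at most $n/2$, and it is zero for $z\in F$.

Start with $F=\emptyset$. While some $s_F(z)$ is positive, add to $F$ a node $z$ that maximizes it. Call $z$ a *pivot*, and define its *level* $\ell(z)$ by
$$2^{\ell(z)-1}\le s_F(z)<2^{\ell(z)},$$
using the set $F$ just before $z$ is added. Levels are nonincreasing along this order.

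Put $J=\lfloor\log_2n\rfloor+1$, and let $F_j$ be the set of pivots of level at least $j$. Then $F_J=\emptyset$, and the greedy rule gives
$$s_{F_j}(z)\le2^{j-1}-1\qquad(z\in V,\ 1\le j\le J).\tag{4}$$

### Step 2. Storing long words at pivots

Put $b(z)=\lfloor(\ell(z)-1)/2\rfloor$. A *bank* is a function $h:V\to\{-6,\dots,6\}$, held in four registers. Its *word* at pivot $z$ is $h(N(z))\bmod 2^{b(z)}$. We show that the words can be prescribed arbitrarily.

Call an order of the pivots *admissible* if $s_F(z)\ge2^{\ell(z)-1}$ whenever $F$ is the set of predecessors of $z$. The greedy order is admissible. Starting from $h=0$, process the pivots in an admissible order, maintaining
$$|h(B)|\le6\sqrt{|B|}\qquad(B\in\Pi(F)),\tag{5}$$
where $F$ is the set already processed.

Suppose the next pivot $z$ divides $B$ into sides of sizes $a\le a'$. We redistribute $h$ inside $B$ while keeping $h(B)$ fixed. If $a\ge1$, the values of $h(B\cap N(z))$ that satisfy (5) on both sides form a real interval of length at least
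$$6\big(\sqrt a+\sqrt{a'}-\sqrt{a+a'}\big)\ge6(2-\sqrt2)\sqrt a\ge\sqrt a+2 .$$
So the largest and smallest integers in this interval differ by at least $\sqrt a$. Every such integer can be realized with entries in $\{-6,\dots,6\}$.

Summing over the classes, $h(N(z))$ can take all values in an integer interval of length at least
$$\sum_B\sqrt{a}\ \ge\ \sqrt{s_F(z)}\ \ge\ 2^{b(z)} .$$
The machine sets every class to its lowest feasible value, then raises values one unit at a time until it obtains the desired word. The neighborhood of an earlier pivot is a union of classes of $\Pi(F)$, so its sum is unchanged.

*Recording levels.* During Step 1, fill one bank with the word $2^{b(z)-1}$ at each pivot with $b(z)\ge1$. Use three further registers to record which nodes are pivots, whether $b(z)=0$, and the parity of $\ell(z)$. The 2-adic valuation of $h(N(z))$ then determines $b(z)$ when $b(z)\ge1$. Hence all levels, and all sets $F_j$, can be read afterward.

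*Rewriting words.* The greedy order itself is not stored, but an admissible order can be regenerated. Suppose $F$ is an initial segment of some admissible order. Set $U=F_1$, and repeatedly delete a node $z\in U\setminus F$ with $s_{U\setminus\{z\}}(z)\ge2^{\ell(z)-1}$, until $U=F$.

Such a node always exists. By monotonicity, the element of $U\setminus F$ that comes last in the admissible order qualifies. The reversed deletion order is an admissible continuation of $F$, so the last deleted node can be processed next.

The machine can therefore change one word of a bank. It fills a spare bank with the new word and all the other old words, then copies it back.

### Step 3. A tree with few links

For $1\le j\le J$, let $\mathcal Q_j$ refine $\Pi(F_j)$ according to the number of neighbors in each class of $\Pi(F_j)$. Let $\mathcal Q_0$ consist of singletons, and let $\mathcal Q_{J+1}=\{V\}$. Each $\mathcal Q_j$ refines $\mathcal Q_{j+1}$. The distinct sets occurring in these partitions are called *cells*. They form a tree under inclusion, in which each inner cell has at least two children. The machine specifies a cell by a node and an index $j$.

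For $1\le j\le J$, let $A_j$ take the majority value of the adjacency matrix $A$ on each block $Q\times Q'$ of $\mathcal Q_j$, with ties resolved to 0. Put $A_{J+1}=0$.

*Each row of $A_j$ differs from the same row of $A$ in at most $3s$ positions, where $s=2^{j-1}-1$.* To see this, fix $Q\in\mathcal Q_j$. Its nodes have the same neighbor counts in every $B\in\Pi(F_j)$. By (4), there is a single vector, constant on each $B$, within Hamming distance $s$ of every row of $A$ indexed by $Q$. In particular, any two of these rows are within distance $2s$.

That vector is constant on the classes of $\mathcal Q_j$. The majority choice is at least as good, so $A_j$ makes at most $s|Q|$ errors on $Q\times V$. Some row has at most $s$ errors. All rows of $A_j$ indexed by $Q$ coincide, so each has at most $3s$ errors.

In particular, $A_1=A$. For $1\le j\le J$, join $Q,Q'\in\mathcal Q_j$ by a *level-$j$ link* if $A_j\ne A_{j+1}$ on $Q\times Q'$. Loops are allowed. Each class has fewer than $5\cdot2^j$ level-$j$ links. For $j<J$ this follows from the row bounds, and for $j=J$ it follows from $n<2^J$.

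Since
$$A=\bigoplus_{j=1}^J(A_j\oplus A_{j+1}),\tag{6}$$
the tree and its links determine the graph. The machine can test all these relations by counting.

### Step 4. Ordering the links

Two distinct classes of $\mathcal Q_j$ *conflict* if they have a common level-$j$ link neighbor. Each class has fewer than $25\cdot4^j$ conflicts at level $j$.

We give every pivot an integer weight $0\le\omega_z<16^{\ell(z)+1}$. It has at most $4\ell(z)+4\le8b(z)+12$ bits, so eight banks and twelve registers store all the weights. Define
$$a_j(u)=\sum_{z\in N(u)\cap F_j}\omega_z,\qquad\mathrm{name}_j(u)=\big(a_j(u),\ \{\!\{a_j(w):w\in N(u)\}\!\}\big).$$
Names are constant on classes of $\mathcal Q_j$. We choose the weights so that conflicting classes have different names.

For a level-$j$ conflict between $Q\ni u$ and $Q'\ni u'$, define a function on nodes by
$$\varepsilon=\begin{cases}\mathbf 1_{\{u\}}-\mathbf 1_{\{u'\}}&\text{if }u,u'\text{ lie in different classes of }\Pi(F_j),\\ \mathbf 1_{N(u)}-\mathbf 1_{N(u')}&\text{otherwise.}\end{cases}$$
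In both cases, $\varepsilon(B)\ne0$ for some $B\in\Pi(F_j)$.

Let $U$ be the set of pivots that have no weight yet. For a set $B$ of nodes, put
$$f_B(x)=\sum_{w\in B}\varepsilon(w)\,x^{\sum_{z\in(N(w)\cap F_j)\setminus U}\omega_z}.$$
For every conflict, we maintain that $f_B\ne0$ for some $B\in\Pi(U\cap F_j)$. This holds initially. When $U=\emptyset$, it says that $\sum_w\varepsilon(w)x^{a_j(w)}\ne0$, so the two names differ. The condition does not depend on the representatives $u,u'$. The machine can test it by looping over conflicts, classes and exponents.

Take $z\in U$ of least level $\ell$, and put $U'=U\setminus\{z\}$. Conflicts of level greater than $\ell$ are unaffected by $\omega_z$. For a conflict of level $j\le\ell$ we have $U\subseteq F_j$. Choose $B\in\Pi(U')$ containing a class whose polynomial is currently nonzero. Its new polynomial is
$$f_{B\setminus N(z)}+x^{\omega_z}f_{B\cap N(z)}.$$
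This vanishes for at most one value of $\omega_z$, and only if both summands are nonzero. In that case the support of $\varepsilon$ meets $S_{U'}(z)$. Since $U'\supseteq F_{\ell+1}$, (4) gives $|S_{U'}(z)|<2^\ell$.

It remains to count the level-$j$ conflicts with $\varepsilon(w)\ne0$ for a fixed node $w$. In the first case of the definition, one of $u,u'$ equals $w$. In the second, $w$ separates two nodes in the same class of $\Pi(F_j)$, so one of them lies in $S_{F_j}(w)$. Either way, one of $Q,Q'$ meets $\{w\}\cup S_{F_j}(w)$, a set of size at most $2^{j-1}$.

The number of forbidden weights is therefore at most
$$2^\ell\sum_{j=1}^\ell2^{j-1}\cdot25\cdot4^j<15\cdot16^\ell<16^{\ell+1}.$$
The machine tries the weights in turn and stores one that preserves the condition for all conflicts.

The links at each cell are now linearly ordered, first by level and then by the name of the other end. To compare two names, compare the values $a_j$, and then compare the multiplicities in the multisets lexicographically.

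### Step 5. Flags on cells

For each $r\in\mathbb Z_5$, fix two distinct nonzero residues with sum $r$. For $r=0,1,2,3,4$, one may use $(1,4),(2,4),(3,4),(1,2),(1,3)$.

Start with the zero function $g:V\to\mathbb Z_5$. For $j=J+1,\dots,1$, process each class $Q\in\mathcal Q_j$ that splits in $\mathcal Q_{j-1}$. Read $r=g(Q)$, clear $g$ on $Q$, and place the two residues for $r$ on nodes in two different children. This preserves the sums on all cells containing $Q$ or disjoint from it.

Afterward, the sums identify a *first* and a *second* child of each inner cell. Represent an inner cell by the leaf reached by going to its second child and then repeatedly to first children. This map is injective: climbing from that leaf, the first cell that is not a first child is the second child of the represented cell.

A flag on all cells can thus be stored in two registers, one for inner cells and one for leaves. The machine can now loop over cells and keep any fixed number of flags on them.

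### Step 6. Printing the graph

A *cluster* is a connected component of the graph formed by the cells and the links of all levels.

Given a starting cell, the machine can number its cluster reproducibly. It marks the starting cell, then repeatedly walks to a nearest unmarked cell of the cluster and marks it. At each move it takes the first link that decreases the distance to the unmarked cells. Distances are computed by breadth-first search with flags. The marking order depends only on the starting cell and the stored data, so the number of any given cell can be recomputed when needed.

Two clusters are adjacent if a tree edge joins them. Perform depth-first search on this connected graph of clusters, starting at the cell $V$. Keep flags for:

- visited cells;
- the entry cell of each cluster on the stack, and whether it was entered from its parent;
- the exit cell of each stack cluster except the top one, and whether the exit leads to its parent.

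The entry flags of a cluster, and the exit flags of its predecessor, are cleared when it is popped.

These flags let the machine traverse the stack from the bottom. From an exit cell, the next entry is either its parent or its unique child flagged as entered from its parent. That child is unique because each cluster has only one successor on the stack.

Consequently, every cell in a stack cluster has a computable *address*. It consists of the cluster's stack position and the cell's number, counted from the cluster's entry.

On pushing a cluster, print the following, using addresses written in unary:

- its number of cells;
- its links, with their levels;
- all parent-child pairs joining one of its cells to a cell in a stack cluster, including itself;
- a report (M6) for each of its singleton cells.

On popping a cluster, print a pop symbol.

A cluster is popped only after all its neighbors have been visited. So when a cluster is pushed, all its previously visited neighbors are still on the stack. Every tree edge and every link is therefore printed.

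The decoder replays the stack and recovers the tree, the links, the attributes and the root. Equation (6) then gives the adjacency matrix. There are fewer than $2n$ cells, and every step above uses polynomial time and a fixed number of registers, whatever choices are made in (M2). ∎
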